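# ON THE ASYMPTOTIC NORMALITY OF AN INTERCEPT–SLOPE DENSITY ESTIMATOR: A CORRECTED THEOREM WITH A SIMPLER PROOF

Claude

*Autonomous unpublished manuscript*

A response depends linearly on a covariate, and the intercept and slope are random. Beran, Feuerverger and Hall stated a central limit theorem for an estimator of their joint density. The statement is false as printed: its variance is of too large an order, and its bias constant is wrong. We give an elementary proof of a corrected theorem, under the original conditions and one more that is necessary for the estimator to exist with probability tending to one. At the corrected scale the error is asymptotically Normal, with a bounded but possibly vanishing variance. That variance has a positive limit under two provisos: the frequency cutoff is small relative to the reciprocal bandwidth, unless the point of estimation is the origin; and the slope density is positive at the point, unless both design tails have index below 2. Examples show that Normality itself can fail if either proviso is dropped.

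**1. Introduction.** Suppose we observe $n$ independent copies of $(X,Y)$, where $Y=A+BX$ and the unobserved pair $(A,B)$ is independent of $X$. Let $f$ and $\phi$ be the density and characteristic function of $(A,B)$. Put $\Theta=\arctan X$, $R=Y\cos\Theta$ and $e_\theta=(\cos\theta,\sin\theta)$. Then $R=(A,B)\cdot e_\Theta$, and so

$$E(e^{irR}\mid\Theta=\theta)=\phi(re_\theta).\tag{1.1}$$

Beran, Feuerverger and Hall (1996), henceforth BFH, estimate this regression by local linear smoothing and then apply a tapered Fourier inversion. Their main result, Theorem 4.1, asserts asymptotic Normality at every point, with formulae for the mean and variance.

That theorem cannot be proved as it stands. For a Cauchy design, bandwidth $h_0$ and cutoff $\tau$, it gives a variance of order $\tau^3/(nh_0)$, whereas the true order is at most $\tau^3/n$. The smaller order agrees with the rates obtained for other estimators by Hoderlein, Klemelä and Mammen (2010) and Holzmann and Meister (2020). We know of no published correction, and of no other proof of a limit theorem for the BFH estimator.

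The difficulty is that design points may be sparse near $\theta=\pm\pi/2$. BFH expand the random smoothing weights uniformly up to those points, distinguishing many cases and appealing to arguments of Hall, Marron, Neumann and Titterington (1997). We need no such expansion, but only a lower bound for a $2\times2$ matrix, obtained by counting points. The bias is bounded for any design, because a least-squares line meets the curve it fits at least twice. Two algebraic identities then reduce the estimator to a mean of independent, identically distributed variables, and one use of Hölder's inequality controls all the moments.

These tools are not new. The interpolation property is classical [see Cheney (1966)], and the use of Hölder's inequality is that in Schur's test. Replacing random weights by an equivalent kernel is standard [Fan and Gijbels (1996)]. So is the loss of a bandwidth factor when a smoother is integrated [Newey (1994), Delyon and Portier (2016)]. The fourth-moment route to Normality is that of BFH, but we use none of their intermediate results.

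Section 2 defines the estimator, and Section 3 exhibits the two errors. Section 4 states our results, which are proved in Section 5.

**2. Methodology.**

2.1. *The weights.* Regard $\mathscr I=(-\pi/2,\pi/2)$ as a circle by joining its ends, and write $\ominus$ for subtraction modulo $\pi$, with values in $(-\pi/2,\pi/2]$. For a bandwidth $h=h(\theta)$ and a kernel $K$ supported on $[0,1]$, put

$$K_\theta(\omega)=K\{2h^{-2}(1-|\cos(\omega-\theta)|)\},\qquad U_\theta(\omega)=\bigl(1,(\omega\ominus\theta)/h\bigr)^T.$$

Then $K_\theta$ vanishes outside the arc $|\omega\ominus\theta|\le2h$, which we call the *window* with center $\theta$. Write $K_j,U_j$ for the values at $\omega=\Theta_j$, and put $T_j=\Theta_j\ominus\theta$ and $\iota=(1,0)^T$. In matrix form, the weights of BFH are

$$v_j(\theta)=n^{-1}K_jU_j^T\hat M^{-1}\iota,\qquad \hat M=n^{-1}\sum_jK_jU_jU_j^T.$$

Thus $\sum v_jy_j$ is the intercept of the line fitted to the points $(T_j,y_j)$ by least squares with weights $K_j$.

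2.2. *The density estimator.* Let $S_j=1$ if $T_j=\Theta_j-\theta$ and $S_j=-1$ otherwise, so that $S_je_{\Theta_j}=e_{\theta+T_j}$. At $z=(a,b)$ the estimator is

$$\hat f(z)=\int_{\mathscr I}\sum_jv_j(\theta)\,G(S_jR_j-z\cdot e_\theta)\,d\theta,\qquad G(t)=(2\pi)^{-2}\int_{-\tau}^{\tau}|r|e^{irt}\,dr.$$

The function $G$ is real and even, and

$$|G|\le\tau^2,\qquad \int G^2=(2\pi)^{-3}\tfrac23\tau^3.\tag{2.1}$$

**3. An exact calculation.** Let $X$ be standard Cauchy, let $(A,B)$ be standard bivariate Normal, and take $h\equiv h_0$. The $R_j$ are then standard Normal and independent of the design, and

$$\hat f(0)=\sum_jW_jG(R_j),\qquad W_j=\int v_j\,d\theta,\qquad\sum_jW_j=\pi.$$

The conditional mean is exactly $(1-e^{-\tau^2/2})/(2\pi)$, with no term in $h_0^2$. Yet the coefficient of $h_0^2$ given by BFH equals

$$-\frac1{8\pi^2}\int|r|^3e^{-r^2/2}\Bigl\{\Bigl(\frac43+\frac\pi4\Bigr)r^2-2\Bigr\}\,dr=-\frac{10+3\pi}{6\pi^2}.$$

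The conditional variance is $\operatorname{var}\{G(R)\}\sum W_j^2$. Each $v_j$ vanishes outside an arc of length $4h_0$. With probability tending to one, all are bounded by $C/(nh_0)$; see (5.4). Hence $|W_j|\le C/n$, and the variance is $O_p(\tau^3/n)$. The slip is in formula (5.15) of BFH, where $\sum(\int v_j)^2$ is assigned the order of $\sum\int v_j^2$.

**4. Theory.** We begin with the conditions of BFH. Let $x=x(\theta)=\pi/2-|\theta|$ be the distance to the nearer end of $\mathscr I$, and label the ends $i=1,2$. (Their statement labels the ends in opposite orders for $\alpha_i$ and $\gamma_i$. We use one label for each end, as their proof does.)

(C1) $h(\theta)=h_0\lambda(\theta\bullet h_0)$, where $\theta\bullet h_0$ is the point nearest to $\theta$ with $x\ge h_0$, and $n^{-1+\varepsilon}\le h_0\le n^{-\varepsilon}$ for some $\varepsilon>0$. The function $\lambda$ is positive and continuous on $\mathscr I$, and $\lambda\sim C_ix^{-\gamma_i}$ at end $i$, with $C_i>0$ and $0\le\gamma_i<\frac12$.

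(C2) $K$ is nonnegative and Hölder continuous on $[0,\infty)$, is supported on $[0,1]$, and is not identically zero.

(C3) $\tau=\tau(n)\to\infty$.

(C4) The density $p$ of $\Theta$ is positive and continuous on $\mathscr I$, and $p\sim d_i\alpha_ix^{\alpha_i-1}$ at end $i$, with $d_i,\alpha_i>0$.

For some $\alpha_0>2$ and all $j+k\le3$, it is assumed that

$$|\partial_u^j\partial_v^k\phi(u,v)|\le C(1+u^2+v^2)^{-(\alpha_0+j+k)/2}.\tag{4.1}$$

Let $\Gamma(t)$ equal $h_0^{-t}$, $\log h_0^{-1}$ or $1$ according as $t>0$, $t=0$ or $t<0$. With $s=\max_i(\alpha_i-\gamma_i)$, $g_1=\Gamma(s-2)$ and $g_2=\Gamma(3s-4)$, the remaining condition is

$$(nh_0)^{-1}g_2g_1^{-2}\tau\to0.\tag{4.2}$$

BFH also ask that $\tau/(nh_0)=O(n^{-\varepsilon})$, which we do not need. To ensure that $\hat f$ exists (see Remark 4.1), we put $\delta_i=h_0^{1/(1+\gamma_i)}$ and assume:

(C5) $n\delta_i^{\alpha_i}\to\infty$ for $i=1,2$.

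Define $k(u)=K(u^2)/\int K(t^2)\,dt$, $c_K=\int u^2k(u)\,du$ and

$$\beta(z)=\frac{c_K}{8\pi^2}\int_{\mathscr I}\lambda(\theta)^2\int|r|e^{-irz\cdot e_\theta}\,\partial_\theta^2\{\phi(re_\theta)\}\,dr\,d\theta,$$

$$\nu(z)=-(2\pi)^{-2}\int_{\mathscr I}\int_{|r|>\tau}|r|e^{-irz\cdot e_\theta}\phi(re_\theta)\,dr\,d\theta,$$

$$g=\Gamma\Bigl(\max_i\frac{\alpha_i-2}{1+\gamma_i}\Bigr),\qquad\sigma_n^2=\tfrac23\tau^3g/n.$$

Let $\bar\alpha=\max(\alpha_1,\alpha_2)$ and $\rho(\theta)=f_{R|\Theta}(z\cdot e_\theta\mid\theta)$. Densities are taken in their continuous versions, so that $\rho(\pm\pi/2)=f_B(b)$.

THEOREM 4.1. *Assume* (C1)–(C5), (4.1) *and* (4.2), *and let $z=(a,b)\in\mathbb R^2$.*

(i) *The estimator exists with probability tending to one. There are nonrandom numbers*

$$\mu_n=f(z)+h_0^2\beta(z)+\nu(z)+o(h_0^2)\tag{4.3}$$

*and a bounded nonrandom sequence $D_n\ge0$ such that, for every $t$,*

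$$E\exp\bigl[it\{\hat f(z)-\mu_n\}/\sigma_n\bigr]-\exp(-D_nt^2/2)\to0.\tag{4.4}$$

(ii) *Suppose also that either $z=0$, or*

$$\tau h_0\to0,\quad\text{and}\quad\tau\delta_i\to0\ \text{ whenever }\alpha_i\ge2.\tag{4.5}$$

*Then $D_n\to D$, where*

$$D=(2\pi)^{-3}\int_{\mathscr I}\rho/p>0\quad\text{if }\bar\alpha<2,\qquad D=\Lambda f_B(b)\quad\text{if }\bar\alpha\ge2,$$

*and $\Lambda\in(0,\infty)$ depends only on $K$, $\lambda$ and $p$. If $\bar\alpha<2$ or $f_B(b)>0$, then $\hat f(z)$ is therefore asymptotically Normal with mean $\mu_n$ and variance $D\sigma_n^2$.*

The next result shows that neither proviso in (ii) can simply be omitted, even if the mean and variance are left unspecified.

THEOREM 4.2. *Let $K$ satisfy* (C2), *let $\lambda\equiv1$, and let $X$ have Student's distribution with $\alpha$ degrees of freedom. Consider the following cases.*

(a) *$\alpha=8$, $h_0=n^{-1/18}$, $\tau=h_0^{-5}$ and $z=0$, with $A$ standard Normal and $B$ an independent gamma variable of shape $6$ and scale $1$.*

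(b) *$\alpha=5/4$, $h_0=n^{-4/13}$, $\tau=\varepsilon h_0^{-2}$ for a sufficiently small $\varepsilon>0$, and $z=(0,1)$, with $(A,B)$ standard bivariate Normal.*

*In each case* (C5) *and all the conditions of BFH hold, but no nonrandom centering and scaling gives $\hat f(z)$ a nondegenerate Normal limit.*

REMARK 4.1 [Condition (C5)]. If $s\le1$, then $\delta_i^{\alpha_i}\ge h_0$, so (C5) follows from (C1). If $s\ge3/2$, then $\delta_i^{\alpha_i}\ge h_0^s\ge h_0g_1^2/g_2$, so it follows from (4.2).

In every case (C5) is necessary. Suppose $n\delta_i^{\alpha_i}$ is bounded along a subsequence, and fix a large $N$. With probability bounded away from zero, no design point lies within $3N\delta_i$ of end $i$. By (5.1), the windows with $N\delta_i\le x\le2N\delta_i$ are then empty, and their weights are undefined.

REMARK 4.2 (The published variance). BFH give the variance as a positive multiple of $\tau^3g_1/(nh_0)$. But always $g=o(g_1/h_0)$. This is clear if $\bar\alpha\le2$. Otherwise, note that $g_1/h_0\ge h_0^{1-s}$, and that $(\alpha_i-2)/(1+\gamma_i)<s-1$ when $\alpha_i>2$. By (4.4), the published variance is thus too large at every point, whenever their conditions and (C5) hold.

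REMARK 4.3 (Scope). Outside the provisos of (ii), $D_n$ may tend to zero. Part (i) then says only that $\hat f(z)-\mu_n=o_p(\sigma_n)$. We do not determine the exact order in that case.

**5. Proofs.**

PROOF OF THEOREM 4.1. Steps 1–4 prove (i), and Step 5 proves (ii). Throughout, $n$ is large, and $c,C$ are positive constants not depending on $n$ or $\theta$. Unsubscripted $\alpha,\gamma,\delta$ refer to the end nearer to $\theta$.

*Step 1: Preliminaries.* By (C1), $h\asymp h_0(x\vee h_0)^{-\gamma}$. Hence $\sup h\to0$ and, for $N\ge1$,

$$h\ge c\delta/N\ \text{ if }x\le N\delta,\qquad h\le Cx/N\ \text{ if }x\ge N\delta.\tag{5.1}$$

By (C1) and (C5), we may choose $\zeta>1$ with $\zeta(1+\gamma_i)\ge\alpha_i$ for both $i$, and $nh_0^\zeta\to\infty$. Put $q=(x+h)^{(\alpha-1)_+}$ and $m=hq$. Since $x+h\ge c(x+\delta)$,

$$\int q^{-1}d\theta\le Cg,\qquad m\ge ch_0(x+h)^{(\zeta-1)(1+\gamma)}\ge ch_0^\zeta.\tag{5.2}$$

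For any $\omega$, the integral of $1/h(\theta)$ over those $\theta$ whose windows contain $\omega$ is at most $C$. To see this, fix a large $N$ in (5.1). Centers with $x\le N\delta$ contribute $O(1)$. The others have $h(\theta)\asymp h(\omega)$, and so lie within $Ch(\omega)$ of $\omega$. Therefore, if $y(\theta)$ vanishes unless the window at $\theta$ contains $\omega$, Hölder's inequality gives

$$\Bigl(\int y\,d\theta\Bigr)^l\le C\int h^{l-1}y^l\,d\theta,\qquad l=2,4.\tag{5.3}$$

Let $M=E\hat M$. We claim that for all $\theta$,

$$M\ge cmI,\qquad\hat M\ge cmI\ \text{ on }\mathscr E,\tag{5.4}$$

where the event $\mathscr E$ depends only on the design and has probability tending to one.

Since $K_\theta(\theta+hu)\to K(u^2)$ uniformly, we can find two arcs on which $K_\theta\ge c$, both on the side of $\theta$ away from the nearer end, with lengths, mutual distance and distances from $\theta$ at least $ch$. On them $p\ge cq$, so each has probability at least $cm$. For a unit vector $\eta$, the linear function $\eta^TU_\theta$ exceeds $c$ in modulus throughout at least one of the arcs. This proves the bound for $M$. It also proves that for $\hat M$, provided each arc contains at least $cnm$ design points.

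To count the points, cut cells at distances $x_l=(\varepsilon h_0l)^{1/(1+\gamma_i)}\le3$ from end $i$, for $l=0,1,\dots$. The $l$th cell has length at most $\varepsilon h_0x_l^{-\gamma_i}$, which is at most $C\varepsilon h$ if the cell meets one of our arcs. For small fixed $\varepsilon$, the cells inside an arc therefore carry probability at least $cm$. Let $\mathscr E$ be the event that every cell receives at least half its expected count. At distance $y\le3$ from end $i$ we have $p\ge cy^{\zeta(1+\gamma_i)-1}$, so the $l$th cell has probability at least $ch_0^\zeta l^{\zeta-1}$. A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. Hence

$$P(\mathscr E^c)\le2\sum_{l\ge1}\exp(-cnh_0^\zeta l^{\zeta-1})\to0.$$

This proves (5.4), and with it the existence of $\hat f$.

Define the nonrandom kernel $\ell_\theta=K_\theta U_\theta^TM^{-1}\iota$, and write $\ell_j=\ell_\theta(\Theta_j)$. Then

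$$E(\ell_jU_j)=\iota,\qquad|\ell_\theta|\le C/m,\qquad E\ell_j^2\le C\iota^TM^{-1}\iota\le C/m.\tag{5.5}$$

Away from the ends, $\ell_\theta$ has its usual form. Indeed, $p/x^{\alpha-1}$ and $\lambda x^\gamma$ extend to positive continuous functions on each closed half of $\mathscr I$. Let $N,n\to\infty$ with $N\delta_i\to0$, and suppose $x\ge N\delta$. By (5.1), $p$ and $h$ vary by a factor $1+o(1)$ within distance $3h$ of $\theta$. So $M/\{hp(\theta)\}$ tends to a nonsingular diagonal matrix, and

$$hp(\theta)\,\ell_\theta(\theta+hu)=k(u)+o(1)\quad\text{uniformly in }x\ge N\delta,\ |u|\le2.\tag{5.6}$$

*Step 2: Bias.* By (1.1), the mean of $G(S_jR_j-z\cdot e_\theta)$ given $\Theta_j$ is $Q_\theta(T_j)$, where

$$Q_\theta(t)=(2\pi)^{-2}\int_{-\tau}^\tau|r|e^{-irz\cdot e_\theta}\phi(re_{\theta+t})\,dr.$$

This function is real, and by (4.1) it and its first three derivatives are uniformly bounded. By Fourier inversion, $\int Q_\theta(0)\,d\theta=f(z)+\nu(z)$.

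Let $P_\theta$ and $\hat P_\theta$ be the least-squares lines for $Q_\theta$, with weight $K_\theta$, under the true and the empirical laws of $T_j$. Each residual has at least two zeros in $[-2h,2h]$. Otherwise its product with a suitable linear function would be positive there except at one point at most, contradicting the normal equations. By Rolle's theorem, on that interval,

$$|Q_\theta-P_\theta|\le Ch^2,\qquad|Q_\theta-\hat P_\theta|\le Ch^2\ \text{ on }\mathscr E.\tag{5.7}$$

Define $\mu_n=\int P_\theta(0)\,d\theta$. Since $P_\theta(0)=E\{\ell_jQ_\theta(T_j)\}$, Taylor's formula, (5.5) and (5.6) give, for each fixed $\theta$,

$$h_0^{-2}\{P_\theta(0)-Q_\theta(0)\}=\tfrac12c_K\lambda(\theta)^2Q_\theta''(0)+o(1).$$

By (5.7), the left side is dominated by the integrable function $Cx^{-2\gamma}$. Integrating yields (4.3).

*Step 3: Linearization.* By (4.1), the densities $f_{R|\Theta}(\cdot\mid\theta)$ are uniformly bounded and uniformly Lipschitz. So by (2.1), the variables $\epsilon_j(\theta)=G(S_jR_j-z\cdot e_\theta)-Q_\theta(T_j)$ satisfy

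$$E(\epsilon_j\mid\Theta_j)=0,\qquad E(\epsilon_j^2\mid\Theta_j)\le C\tau^3,\qquad|\epsilon_j|\le2\tau^2.\tag{5.8}$$

The variables $\xi_j=\int\ell_j\epsilon_j\,d\theta$ are independent and identically distributed with mean zero, and

$$\hat f(z)-\mu_n-\frac1n\sum_j\xi_j=\int\{\hat P_\theta(0)-P_\theta(0)\}\,d\theta+\frac1n\sum_j\int(nv_j-\ell_j)\epsilon_j\,d\theta.$$

Both remainders are controlled by $V=\iota-n^{-1}\sum\ell_jU_j=\iota-\hat MM^{-1}\iota$, for which (5.5) gives $E|V|^2\le C/(nm)$.

For the first, write $(\hat P_\theta-P_\theta)(T_j)=\eta^TU_j$. By (5.7), $|\eta|\le Ch^2$ on $\mathscr E$. The empirical normal equations give $\sum\ell_j(Q_\theta-\hat P_\theta)(T_j)=0$, that is,

$$\hat P_\theta(0)-P_\theta(0)=n^{-1}\sum_j\ell_j(Q_\theta-P_\theta)(T_j)+\eta^TV.$$

The summands have mean zero, by the population normal equations. On $\mathscr E$, the right side thus has mean modulus at most $Ch^2(nm)^{-1/2}\le C(nq)^{-1/2}$. The integral of this bound is $O\{(g/n)^{1/2}\}$.

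For the second, note that $nv_j-\ell_j=K_jU_j^T\hat M^{-1}V$. Hence, on $\mathscr E$,

$$n^{-1}\sum_j(nv_j-\ell_j)^2\le CV^T\hat M^{-1}V\le C|V|^2/m.$$

Given the design, the terms of the second remainder are independent and centered. By (5.3) and (5.8), its mean square on $\mathscr E$ is at most $C\tau^3n^{-2}\int hm^{-2}\,d\theta$. Using (5.2), we conclude that

$$\hat f(z)=\mu_n+n^{-1}\sum_j\xi_j+O_p\{(g/n)^{1/2}+\sigma_n(nh_0^\zeta)^{-1/2}\}.\tag{5.9}$$

The last term is $o_p(\sigma_n)$.

*Step 4: Asymptotic Normality.* By (5.3), (5.5) and (5.8),

$$E\xi_1^2\le C\tau^3\int q^{-1}d\theta,\qquad E\xi_1^4\le C\tau^7\int q^{-3}d\theta.$$

Thus $D_n=E\xi_1^2/(n\sigma_n^2)$ is bounded. With $\chi(t)=(3t-4)_+-2(t-2)_+$, we also have

$$\frac{E\xi_1^4}{n^3\sigma_n^4}\le\frac{C\tau}{ng^2}\int q^{-3}d\theta\le\frac{C\tau\log n}{n}\sum_ih_0^{-\chi(\alpha_i)/(1+\gamma_i)}.\tag{5.10}$$

The function $\chi$ is nonnegative and nondecreasing, with slope at most 3. Since $\gamma_i<\frac12$,

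$$\chi(\alpha_i)\le\chi(s)+3\gamma_i<(1+\gamma_i)\{1+\chi(s)\}.$$

Condition (4.2) gives $\tau n^{-1}h_0^{-1-\chi(s)}=o(\log^2n)$, so (5.10) tends to zero. Along any subsequence on which $D_n$ converges, (4.4) now follows from (5.9), by Liapounov's theorem if the limit is positive and by Chebyshev's inequality if it is zero. This proves (i).

*Step 5: The limiting variance.* For $J\subseteq\mathscr I$ put $L_J=\int_J\ell_\theta\,d\theta$, and let $L=L_{\mathscr I}$. Under an expectation, these functions and $\rho$ are evaluated at $\Theta$. By (5.3) and (5.5),

$$EL_J^2\le C\int_Jq^{-1}d\theta.\tag{5.11}$$

Within a window, $|S_1e_\theta-e_{\Theta_1}|\le2h$. By Plancherel's theorem, translating $G$ by $y$ changes it by at most $C\tau^{3/2}\min(1,\tau|y|)$ in $L^2$. Since $G$ is even and $Q_\theta$ is bounded, (5.3) gives

$$E\{\xi_1-L(\Theta_1)G(R_1-z\cdot e_{\Theta_1})\}^2\le C\int\{1+\tau^3\min(1,\tau h|z|)^2\}q^{-1}d\theta.$$

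The right side is $o(\tau^3g)$. This is immediate if $z=0$. Under (4.5), at an end with $\alpha<2$, it follows by dominated convergence. At an end with $\alpha\ge2$, we have $\tau h\to0$ uniformly on $x\ge\delta/N$, while $x<\delta/N$ contributes at most $C\tau^3g/N$.

Now $G^2/\int G^2$ is a fixed probability density rescaled to width $1/\tau$. Hence $E\{G(R-z\cdot e_\Theta)^2\mid\Theta\}=\{\rho(\Theta)+o(1)\}\int G^2$ uniformly, and

$$D_n=(2\pi)^{-3}g^{-1}E(\rho L^2)+o(1).$$

To evaluate this, integrate (5.6) over $J=\{x\ge N\delta\}$. We find that $pL_J$ is bounded, vanishes where $x<N\delta/2$, and satisfies

$$pL_J=1+o(1)\quad\text{uniformly on }x\ge2N\delta,\text{ as }N,n\to\infty.\tag{5.12}$$

*The case $\bar\alpha\le2$.* Take $N=\log h_0^{-1}$. By (5.11), $E(L-L_J)^2=o(g)$, so

$$E(\rho L^2)=\int_{x\ge2N\delta}\rho/p+o(g).$$

This gives the stated limits, with $\Lambda=(2\pi)^{-3}\sum_{i:\alpha_i=2}\{2d_i(1+\gamma_i)\}^{-1}$ when $\bar\alpha=2$. By Fatou's lemma, $\rho(\theta)$ is at least the integral of $f$ along the line through $z$ orthogonal to $e_\theta$. Some such line meets $\{f>0\}$, so $\int\rho/p>0$.

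*The case $\bar\alpha>2$.* Call end $i$ *dominant* if $\delta_i^{2-\alpha_i}=g$. By (5.11), we may discard all centers except those with $N^{-1}\le x/\delta\le N$ at dominant ends. For large $N$, this changes $L$ in mean square by an arbitrarily small multiple of $g$. On the remaining windows $\rho\to f_B(b)$. To show that $\Lambda$ exists, it therefore suffices to show that $g^{-1}EL_J^2$ converges, where $J$ is now the set of remaining centers and $N$ is fixed.

At a dominant end put $\theta=\pi/2+\delta y$ and $\omega=\pi/2+\delta u$, modulo $\pi$, and set

$$F_y(u)=\delta^{(1+\alpha)/2}\ell_\theta(\omega)p(\omega)^{1/2}.$$

For the centers at this end, $g^{-1}EL_J^2$ is the squared $L^2(du)$ norm of $\int F_y\,dy$. By (5.5), $\|F_y\|^2\le C\|\delta^\alpha M^{-1}\|\le C$.

Since $h/\delta\to C_i|y|^{-\gamma}$, the functions $K_\theta$ and $U_\theta$ converge as functions of $u$. On each side of $u=0$, the rescaled density $\delta^{1-\alpha}p(\omega)$ either converges locally uniformly or diverges to infinity. On the side of $y$ it converges to a positive limit. If the limiting kernel is positive somewhere on a divergent side, then $\delta^\alpha M^{-1}\to0$, and so $F_y\to0$. If not, then except for at most one $y$, the kernel is eventually supported where the density converges. In that case $\delta^{-\alpha}M$ has a nonsingular limit, and $F_y$ converges in $L^2$. By bounded convergence, $\int F_y\,dy$ converges in $L^2$.

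If both ends are dominant and $\gamma_1=\gamma_2$, then $\alpha_1=\alpha_2$ and we add the two limiting functions. If both are dominant and $\gamma_1\ne\gamma_2$, then $\delta_1/\delta_2$ tends to $0$ or $\infty$, so the two contributions are asymptotically orthogonal. Thus $\Lambda$ exists.

To prove $\Lambda>0$, it now suffices to show that $EL_H^2\ge cg$, where $H$ is the half of $\mathscr I$ at a dominant end, or all of $\mathscr I$ if the two ends have the same exponents. Fix $N$ large and $N'$ much larger. Take $\omega$ at a distance between $N'\delta$ and $2N'\delta$ from that end. By (5.12), centers with $x\ge N\delta$ contribute at least $1/\{2p(\omega)\}\asymp(N'\delta)^{1-\alpha}$ to $L_H(\omega)$. Any other center whose window contains $\omega$ has $h\ge N'\delta/4$. By (5.5), such centers contribute at most $CN\delta(N'\delta)^{-\alpha}$ in modulus. Hence $L_H\ge1/(4p)$ on this range of $\omega$, and $EL_H^2\ge c\delta^{2-\alpha}$. □

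PROOF OF THEOREM 4.2. Write $h=h_0$. In both cases (4.1) holds with $\alpha_0=3$, and the other conditions follow by substitution. Put $t_n=\tau^2h^{1-\alpha}/n$, which is of order $h$ in (a) and $h^{-1}$ in (b). With $\zeta=\alpha$, the remainder in (5.9) is $O_p(h^{7/2})$ in (a) and $O_p(h^{-3/8})$ in (b), and so is $o_p(t_n)$. We shall show that $Z=\xi_1/(nt_n)$ satisfies

$$|Z|\le C,\qquad nEZ^2\le C,\qquad nP(Z\ge c)\ge c.\tag{5.13}$$

Granting this, a sum of $n$ independent copies of $Z$ has bounded moments of every order, and its fourth cumulant $nEZ^4-3n(EZ^2)^2$ is bounded away from zero. Every subsequential limit of $\{\hat f(z)-\mu_n\}/t_n$ is then nondegenerate and non-Normal. The theorem follows by convergence of types.

The first bound in (5.13) holds because $\int|\ell_\theta|\,d\theta\le Ch^{1-\alpha}$.

For the second, consider (a). Here $R=A\sin x\pm B\cos x$, with $x=x(\Theta)$. Conditioning on $A$ shows that the conditional density of $R$ at $t$ is at most $C(|t|+x)^5$, and at least $cx^5$ when $|t|\le x$ and $x$ is small. Since $|G(t)|\le\tau/|t|$, we get $E(\epsilon_1^2\mid\Theta_1)\le C(\tau^3x^5+\tau^2)\le C\tau^3(x+h)^5$. By (5.3), $E\xi_1^2\le C\tau^3/h\asymp nt_n^2$.

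In (b), $E\xi_1^2$ is at most the second moment of $\int\ell_1G(S_1R_1-\sin\theta)\,d\theta$. By (5.3), centers with $x\le4h$ contribute $O(\tau^3h^{2-\alpha})$. The integral over the other centers equals $(G*\psi)(R_1)$, where $\psi(\sin\theta)=\ell_1/\cos\theta$ for $x>4h$ and $\psi=0$ elsewhere. Plancherel's theorem gives $\|G*\psi\|_2\le C\tau\|\psi\|_2$, so these centers contribute at most

$$C\tau^2\int_{x>4h}(xm)^{-1}d\theta\le C\tau^2h^{-\alpha}.$$

Both contributions are $O(nt_n^2)$.

For the third bound, fix a large $N$ and consider the event

$$2Nh\le x(\Theta_1)\le3Nh,\qquad|R_1-z\cdot e_{\Theta_1}|\le1/\tau.$$

Its probability is at least $ch^{13}/\tau$ in (a) and $ch^{5/4}/\tau$ in (b), and so is at least $c/n$. On it, $G(R_1-z\cdot e_{\Theta_1})\ge c\tau^2$, and $L(\Theta_1)\ge ch^{1-\alpha}$ by (5.12). On the windows containing $\Theta_1$, the variable $\epsilon_1(\theta)$ differs from $G(R_1-z\cdot e_{\Theta_1})$ by at most $C$ in (a). In (b) it differs by at most $C+C\varepsilon\tau^2$, because $|G'|\le\tau^3$ and $|\sin\theta-\sin\Theta_1|\le Ch^2$. For small $\varepsilon$, it follows in both cases that $\xi_1\ge c\tau^2h^{1-\alpha}=cnt_n$. □
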